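# Learning in Auctions: Envy is Logarithmic, Regret is Inapproximable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis and Syrgkanis showed that no-regret learning in $m$ simultaneous second price auctions is intractable, and that an XOS bidder with demand and XOS oracles can efficiently meet the weaker requirement of *no-envy*. Their envy after $T$ rounds is $O(m^2(D+H)/\sqrt T)$, where $H$ bounds the bidder's value and $D$ bounds the competing bids.

We determine the optimal rate. With the same oracles, a polynomial-time algorithm that never overbids has envy $O(H\sqrt{\log m/T})$, however large the competing bids are. No algorithm, efficient or not, does better. Consequently, any number of independent learners reach a $1/2-\epsilon$ fraction of the optimal welfare in $O(\log m/\epsilon^2)$ rounds. A bidder who sees only her own outcomes can obtain envy $\tilde O(H\sqrt{m/T})$, which is optimal up to a logarithm. We also strengthen the hardness theorem: unless $\mathsf{NP}\subseteq\mathsf{RP}$, no efficient learner earns even a $1/m^{1-\delta}$ fraction of the utility of the best fixed bid.

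The main tool is a rationing procedure that uses demand queries to limit the bidder's exposure to all threshold vectors at once.

## 1 Introduction

A simple way to sell $m$ items is to run a separate second price auction for each of them. Such *simultaneous second price auctions* (SiSPAs) have good welfare when the bidders have fractionally subadditive (XOS) valuations, do not overbid, and play an equilibrium or have no regret [CKS08, ST13]. These guarantees describe a repeated market only if bidders can learn quickly enough. Two resources matter here: the computation a bidder performs between auctions, and the number of auctions she needs.

Daskalakis and Syrgkanis [DS16] studied the first resource. They proved that no-regret learning is intractable, even for a unit-demand bidder, and they introduced no-envy learning as a tractable substitute. Our main result, Theorem 2, settles how much of the second resource no-envy learning needs.

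We begin with the reason for changing the benchmark. The hardness result of [DS16] concerns additive error, so it leaves open whether an efficient learner can earn a constant fraction of the utility of the best fixed bid. We rule this out.

**Theorem 1.** *Fix $\delta\in(0,1)$ and $c>0$. Consider a unit-demand bidder with the same integer value $v$ for each item. Unless $\mathsf{NP}\subseteq\mathsf{RP}$, no learning algorithm running in time $\mathrm{poly}(m,v,T)$ guarantees expected average utility at least*
$$\frac{1}{m^{1-\delta}}\cdot(\text{average utility of the best fixed bid})-\frac{\mathrm{poly}(m,v)}{T^c},$$
*even against i.i.d. competing bids from an explicit distribution. On the other hand, the fraction $1/m$ is efficiently attainable for every subadditive valuation.*

### 1.1 No-Envy Dynamics: Rate and Welfare

The *threshold* $\theta_j^t$ is the highest competing bid on item $j$ in round $t$. Let $\hat\theta_j$ be its average over the $T$ rounds, and write $\hat\theta(S)=\sum_{j\in S}\hat\theta_j$. A bidder's *envy* is the amount by which her average utility falls short of $\max_S\,(v(S)-\hat\theta(S))$.

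Theorem 2 of [DS16] gives an efficient algorithm for XOS bidders with envy $O(m^2(D+H)/\sqrt T)$, where $H=v([m])$ and $D$ bounds the thresholds. Even when $D\le H$, this bound needs on the order of $m^4/\epsilon^2$ rounds to reach $\epsilon H$.

Their algorithm goes through the *online buyer's problem*, in which the learner commits to a bundle and pays for it at whatever prices appear. This is an online linear optimization problem, so standard methods [KV05] can lower the exponent of $m$. They cannot remove the polynomial dependence: every algorithm for the buyer's problem needs $\Omega(m)$ rounds (Section 4.1).

#### 1.1.1 Optimal No-Envy Learning

We show that a bidder needs only $\Theta(\log m/\epsilon^2)$ rounds.

**Theorem 2.** *Consider a bidder with an XOS valuation $v$, accessed through demand and XOS oracles, in $T$ executions of a SiSPA. There is a polynomial-time algorithm that never overbids and, against any adaptive competition, satisfies*
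$$\mathbb E\Big[\frac1T\sum_{t=1}^T u(b^t,\theta^t)\Big]\ \ge\ \mathbb E\Big[\max_S\big(v(S)-\hat\theta(S)\big)\Big]-14H\sqrt{\frac{\ln m}{T}}.$$
*Conversely, for all $m\ge2$ and $T\ge1$ there is a unit-demand valuation for which every algorithm has expected envy at least $\frac{H}{40}\min\{1,\sqrt{\ln m/T}\}$ on some threshold sequence. This holds even for algorithms that overbid and have unlimited computation.*

The algorithm is built in three steps.

1. It keeps a weight for each item $j$ and each of $O(\log m)$ value scales $z$. Informally, this is the probability with which it is willing to pursue $j$ as an item worth about $z$. In the potential function, each item of the benchmark bundle counts in proportion to its value. The initial potential is therefore $O(H\log m)$, whatever the size of the bundle.

2. The weights must be turned into bids. Demand queries can control how often we bid on an item, but they give no direct control over how much value the XOS oracle places on it. We therefore build the bid distribution in phases, and lower the probability of an item as bids on it accumulate. This *rationing* gives up a small fraction of the value, and it bounds the loss on each item at every possible threshold (Lemma 10).

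3. After the auction, the weights are lowered according to the observed thresholds and raised according to the prices found in Step 2. The loss bound from Step 2 is exactly what the first of these updates pays for.

The algorithm makes polynomially many oracle calls per round, whereas that of [DS16] makes one call to each oracle.

The proof tolerates approximate demand queries. This improves Theorem 3 of [DS16], which treats explicitly given coverage valuations and has error $3m(H+\sqrt D)/\sqrt T$.

**Theorem 3.** *For a monotone submodular valuation accessed through value queries alone, the upper bound of Theorem 2 holds with $(1-1/e)v(S)$ in place of $v(S)$.*

Like [DS16], the results above assume that the bidder sees all thresholds after each round. Without this assumption we still improve on the original dependence on $m$.

**Theorem 4.** *Suppose the bidder of Theorem 2 learns only which items she won and the price of each of them. There is a polynomial-time algorithm that never overbids and, for every bundle $S$, has expected average utility at least*
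$$v(S)-\mathbb E[\hat\theta(S)]-O\big(H\log m\,\sqrt{m/T}\big).$$
*With this feedback, every algorithm that never overbids has worst-case expected envy at least $\frac H{40}\min\{1,\sqrt{m/T}\}$.*

#### 1.1.2 Welfare Maximization

The welfare guarantee of [DS16] for $n$ bidders has additive error $O(nm^2H/\sqrt T)$. Our analysis bounds the envy towards a bundle essentially in terms of that bundle's own value. This makes the error multiplicative and independent of $n$.

**Corollary 5.** *If any number of XOS bidders run the algorithm of Theorem 2, the expected average welfare over $T$ executions of a SiSPA is at least*
$$\Big(\tfrac12-9\sqrt{\ln m/T}\Big)\,\mathrm{OPT}.$$
*For submodular bidders with value queries, replace $\frac12$ by $\frac12(1-1/e)$. In simultaneous first price auctions, a variant of the algorithm gives XOS bidders expected average welfare at least $(1-1/e)\big(1-18\sqrt{\ln m/T}\big)\mathrm{OPT}$.*

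## 2 Preliminaries

There are $m\ge2$ items. For a vector $p$ we write $p(S)=\sum_{j\in S}p_j$. Valuations are monotone and satisfy $v(\emptyset)=0$ and $H=v([m])>0$.

A *clause* for a bundle $A$ is a vector $a\in\mathbb R_+^m$ that vanishes outside $A$ and satisfies $a(A)=v(A)$ and $a(R)\le v(R)$ for every $R$. A valuation is XOS if every bundle has a clause, and an *XOS oracle* returns one. A bid vector $b$ *does not overbid* if $b(R)\le v(R)$ for every $R$. In particular, a clause does not overbid.

**Online bidding problem.** The horizon $T$ is known. In round $t$ the bidder chooses $b^t\in\mathbb R_+^m$. The adversary chooses $\theta^t\in\mathbb R_+^m$ knowing the past, but not the bidder's current random choices. As in [DS16], the bidder loses ties, so her utility is
$$u(b,\theta)=v(Y)-\theta(Y),\qquad Y=\{j:b_j>\theta_j\}.$$
Except in Section 6, she then observes $\theta^t$.

If she bids a clause $a$ for $A$, then $v(Y)\ge a(Y)$, and hence
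$$u(a,\theta)\ \ge\ g(a,\theta):=\sum_j(a_j-\theta_j)^+=v(A)-\sum_j\min\{a_j,\theta_j\}.\tag{1}$$
This inequality holds under any tie-breaking rule. Our algorithms always bid clauses, and we bound their *surplus* $g$ from below.

**Definition 1** (Approximate demand oracle). For $\beta\in(0,1]$, a *$\beta$-demand oracle* takes $p\in\mathbb R_+^m$ and returns a bundle $A$ with $v(A)-p(A)\ge\beta v(R)-p(R)$ for all $R$.

The usual demand oracle is the case $\beta=1$. The following fact is known [SVW17, HFWK19], and Appendix A recalls its proof.

**Lemma 6.** *For a monotone submodular valuation, an XOS oracle and a $(1-1/e)$-demand oracle can be implemented with $O(m^2)$ value queries.*

## 3 Hardness of Approximate No-Regret Learning

We use the theorem of Håstad and Zuckerman [Hås99, Zuc07]: for every $\gamma>0$, approximating maximum independent set in $m$-vertex graphs within a factor $m^{1-\gamma}$ is $\mathsf{NP}$-hard.

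**Proof of Theorem 1.** Take a graph $([m],E)$ with $E\ne\emptyset$ and independence number $\alpha$, and set $v=|E|+1$. Draw a set $Q$ as follows. With probability $m/(m+1)$ it is a uniformly random singleton, and otherwise it is a uniformly random edge. The thresholds are $v-1$ on $Q$ and $v$ elsewhere.

For a bid $b$, let $I=\{j:b_j>v-1\}$, and let $e(I)$ count the edges inside $I$. If $Q=\{j\}$, the utility is at most $\mathbf 1[j\in I]$. If $Q$ is an edge, the utility is at most $1$. If moreover $Q\subseteq I$, it is at most $v-2(v-1)=1-|E|$. Therefore
$$(m+1)\,\mathbb E_\theta[u(b,\theta)]\le |I|-e(I)+1.\tag{2}$$
Conversely, bidding $v-\frac12$ on a maximum independent set and $0$ elsewhere gives expected utility at least $\alpha/(m+1)$.

Run the supposed learner on $T$ independent draws, with $T$ a polynomial large enough to make its additive error at most $1/(m+1)$. From each of its bids, form $I$ and delete one endpoint of every edge inside $I$. This leaves an independent set of size at least $|I|-e(I)$. Let $J$ be the largest size found. Since $b^t$ is independent of $\theta^t$, the learner's guarantee and (2) give
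$$\mathbb E[J]\ge\alpha/m^{1-\delta}-2.$$

As $0\le J\le m$, we have $J\ge\mathbb E[J]-1$ with probability at least $1/(m+1)$. So $O(m)$ repetitions find, with probability at least $2/3$, an independent set of size at least
$$\max\{1,\ \alpha/m^{1-\delta}-3\}\ge\frac{\alpha}{4m^{1-\delta}}.$$
Taking $\gamma=\delta/2$ gives $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}\subseteq\mathsf{RP}$.

For the last claim, subadditivity gives $u(b,\theta)\le\sum_j(v(\{j\})-\theta_j)^+$ for all $b$ and $\theta$. Bidding $v(\{j\})$ on one uniformly random item $j$ earns $1/m$ times the right side in expectation. ∎

The benchmark here is the best unrestricted bid, as in the definition of regret in [DS16]. The bid used in the proof wins at most one item, at a bid below $v$, but its bids can sum to more than $v$.

## 4 Limits of No-Envy Learning

In Sections 4–6 we rescale so that $H=1$.

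### 4.1 The Online Buyer's Problem

In the buyer's problem the learner picks $A^t$ and earns $v(A^t)-\theta^t(A^t)$. Let $v(A)=|A|/m$, and let each $\theta_j^t$ independently be $1$ with probability $1/m$ and $0$ otherwise. Every algorithm earns $0$ in expectation. In hindsight, the items that were always free have expected total value $(1-1/m)^T$, which is at least $1/2$ for $T\le m/2$.

A logarithmic bound must therefore use something that the buyer's problem discards. We will use the fact, visible in (1), that the loss on an item never exceeds the bid on it.

### 4.2 A Lower Bound for Every Algorithm

**Proof of the lower bound in Theorem 2.** Let $v(A)=1$ for all $A\neq\emptyset$. Let $\theta_j^t=(3-\sigma_j^t)/8$, where the $\sigma^t_j$ are independent uniform signs.

No bid has expected utility above $5/8$. Indeed, a bid above $1/2$ always wins and costs $3/8$ on average. If there is no such bid and $q$ bids lie in $(1/4,1/2]$, the expected utility is $1-2^{-q}-q/8\le1/2$.

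The benchmark is at least $\frac58+\frac1{8T}\max_j\sum_t\sigma_j^t$. To bound the maximum, let $d=\min\{T,\lfloor\log_2m\rfloor\}$, and split the rounds into $d$ blocks of length at least $T/(2d)$. Hold a knockout tournament among $2^d$ items. A match at level $i$ is won by the item with the larger sum of signs in block $i$, with ties going to the left contestant.

Let $M_i$ be the expected sum of signs, over the first $i$ blocks, of the winner of a level-$i$ match. The two contestants' sums $Y,Y'$ in block $i$ are independent of each other and of the earlier blocks. Hence
$$M_i=M_{i-1}+\mathbb E\max\{Y,Y'\}=M_{i-1}+\tfrac12\mathbb E|Y-Y'|.$$
A sum of $N$ independent signs has second moment $N$ and fourth moment at most $3N^2$. By Hölder's inequality, its expected absolute value is at least $\sqrt{N/3}$. Here $N\ge T/d$, so $M_d\ge\sqrt{dT/12}$.

Since $d\ge0.72\min\{T,\ln m\}$, the expected envy is at least $M_d/(8T)\ge\frac1{40}\min\{1,\sqrt{\ln m/T}\}$. Some fixed sequence gives at least this much. ∎

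## 5 Optimal No-Envy Learning with Demand Oracles

This section proves the following statement.

**Theorem 7.** *Let $v$ be XOS, with an XOS oracle and a $\beta$-demand oracle. There is a polynomial-time algorithm that computes from $\theta^1,\dots,\theta^{t-1}$ a distribution $\mathcal D^t$ over clauses such that, for every threshold sequence and every bundle $S$,*
$$\frac1T\sum_{t=1}^T\mathbb E_{a\sim\mathcal D^t}[g(a,\theta^t)]\ \ge\ \beta v(S)-\hat\theta(S)-9\Big(v(S)+\frac Hm\Big)\sqrt{\frac{\ln m}T}.$$

The bidder draws $b^t$ from $\mathcal D^t$ with fresh randomness. The inequality holds for every sequence, so we may maximize over $S$ and then take expectations against an adaptive adversary. With (1) and $v(S)+H/m\le\frac32H$, this gives the upper bound of Theorem 2. With Lemma 6 it also gives Theorem 3.

**Roadmap.** We first show how to meet given limits on the probability of each item. We then define the weights and the potential, prove the rationing lemma, and analyze the update.

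### 5.1 From Capacities to Bids

The first lemma is a standard price-adjustment argument.

**Lemma 8** (Meeting capacities). *Given $X\in\mathbb R_+^m$ and an integer $k\ge1$, we can compute with $k^2$ calls to each oracle a distribution over bundles $A$ with clauses $a$, a price vector $p\ge0$, and a number $\bar u$ such that:*

- *(a) $\Pr[j\in A]\le X_j+3/k$ for every $j$;*
- *(b) $\bar u+\langle p,X\rangle\le\mathbb E[v(A)]+m/k$;*
- *(c) $\bar u\ge\beta v(R)-p(R)$ for every $R$.*

*Proof.* Let $Y_j=\min\{1,\lceil kX_j\rceil/k\}$ and $p^1=0$. For $i=1,\dots,k^2$, query the $\beta$-demand oracle at $p^i$. Obtain $A^i$ by deleting from its answer all items priced above $1$. As $H=1$, the deletion does not decrease value minus price. Then set
$$p_j^{i+1}=\Big(p_j^i+\tfrac1k\big(\mathbf 1[j\in A^i]-Y_j\big)\Big)^+.$$
Output the uniform distribution over the $A^i$, with clauses from the XOS oracle. Let $p$ be the average of $p^1,\dots,p^{k^2}$, and let $\bar u$ be the average of $v(A^i)-p^i(A^i)$. Averaging the oracle's guarantee gives (c).

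A price rises only when it is at most $1$, so all prices stay at most $2$. Hence $\frac1k\sum_i(\mathbf 1[j\in A^i]-Y_j)\le2$. This gives $\Pr[j\in A]\le Y_j+2/k$, and (a) follows.

For (b), sum the inequalities
$$\|p^{i+1}\|_2^2\le\|p^i\|_2^2+\tfrac2k\big(p^i(A^i)-\langle p^i,Y\rangle\big)+\tfrac m{k^2}.$$
They show that the average of $p^i(A^i)$ is at least $\langle p,Y\rangle-m/(2k)$. If $Y_j=1$, the price of $j$ stays at $0$. Otherwise $Y_j\ge X_j$. Thus $\langle p,Y\rangle\ge\langle p,X\rangle$, which proves (b). ∎

### 5.2 Weights and Potential

The *scales* are $Z=\{1,\frac12,\dots,2^{-K}\}$, where $K=\lceil2\log_2m\rceil$. The learner keeps a weight $x_{jz}>0$ for each $j\in[m]$ and $z\in Z$. Initially $x^1_{jz}=1/m^2$.

For the analysis, fix a benchmark bundle $S$ and a clause $a^*$ for it. For $j\in S$, let $z_j$ be the smallest scale that is at least $a_j^*$. Define
$$W(x)=\sum_{j,z}z\,x_{jz},\qquad \Phi(x)=W(x)-\sum_{j\in S}z_j\ln x_{jz_j}.$$

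**Lemma 9.**

- *(i) $\Phi(x)\ge0$ for all positive $x$, and $\Phi(x^1)\le5(v(S)+1/m)\ln m$.*
- *(ii) If $\bar u$ and $p$ satisfy Lemma 8(c), then $\bar u\ge0$ and $\bar u+\sum_{j\in S}\min\{z_j,p_j\}\ge\beta v(S)$.*

*Proof.* (i) Nonnegativity follows from $y\ge\ln y$. Since $z_j\le2a_j^*+1/m^2$, we have $\sum_{j\in S}z_j\le2v(S)+1/m$. Also $W(x^1)\le2/m$. Hence
$$\Phi(x^1)\le 2/m+2\big(2v(S)+1/m\big)\ln m,$$
and the claim follows from $2\le3\ln m$.

(ii) Taking $R=\emptyset$ gives $\bar u\ge0$. Taking $R=\{j\in S:p_j<z_j\}$ gives
$$\bar u+p(R)\ge\beta a^*(R)\ge\beta v(S)-\sum_{j\in S\setminus R}z_j.\qquad∎$$

### 5.3 Rationing

Fix weights $x$ and a learning rate $\eta>0$. The *allowance* of item $j$ at threshold $y\ge0$ is
$$\Psi_j(y)=\sum_{z\in Z}\frac{x_{jz}\,y}{1+\eta y/z}.$$
This function is increasing and concave, with $\Psi_j(0)=0$. Dividing each $x_{jz}$ by $1+\eta y/z$ lowers $W$ by exactly $\eta\Psi_j(y)$. So $\Psi_j(y)$ is the loss on item $j$ that the potential can pay for. The next lemma finds bids that respect every allowance.

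**Lemma 10** (Rationing). *Given $x$, $\eta$ and an integer $k\ge1$, let $\epsilon=4m/k$. With $k^3$ calls to each oracle we can compute a distribution $\mathcal D$ over clauses, a number $\bar u\ge0$, and numbers $h_{jz}\in[0,z]$ with the following properties, where $V=\mathbb E_{\mathcal D}\big[\sum_ja_j\big]$:*

- *(A) $\mathbb E_{\mathcal D}\big[\sum_j\min\{a_j,\theta_j\}\big]\le\sum_j\Psi_j(\theta_j)+\epsilon$ for every $\theta\in\mathbb R_+^m$;*
- *(B) $\bar u+\sum_{j,z}x_{jz}h_{jz}\le(1+2\eta)V+\epsilon$;*
- *(C) $\bar u+\sum_{j\in S}h_{jz_j}\ge\beta v(S)$ for every benchmark $S$, with $z_j$ as in Section 5.2.*

*Proof.* For $\rho\ge0$ define the *capacity*
$$C_j(\rho)=\min\Big\{\sum_z\phi_zx_{jz}\ :\ \phi\in[0,1]^Z,\ \ \sum_z(1-\phi_z)\,z\,x_{jz}\le2\eta\rho\Big\}.$$
This is a fractional knapsack problem, and its value is nonincreasing in $\rho$. We need two facts about it. For all $q,\rho,y\ge0$,
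$$\sum_zx_{jz}\min\{z,q\}\le2\eta\rho+q\,C_j(\rho),\tag{3}$$
$$C_j(\Psi_j(y))\le\Psi_j'(y).\tag{4}$$

For (3), take an optimal $\phi$ and use $\min\{z,q\}\le(1-\phi_z)z+\phi_zq$.

For (4), take $\phi_z=(1+\eta y/z)^{-2}$, whose objective value is $\Psi_j'(y)$. The inequality $1-\lambda^2\le2(1-\lambda)$ gives
$$\sum_z(1-\phi_z)zx_{jz}\le2\sum_z\frac{\eta y/z}{1+\eta y/z}\,zx_{jz}=2\eta\Psi_j(y),$$
so this $\phi$ is feasible for $\rho=\Psi_j(y)$.

**Construction.** Start with $\rho_j^1=0$ for all $j$. In phase $s=1,\dots,k$:

1. Apply Lemma 8 to the capacities $X_j^s=C_j(\rho_j^s)$, obtaining $\mathcal D_s$, $p^s$ and $\bar u^s$.
2. Set $w_j^s=\mathbb E_{\mathcal D_s}[a_j]\in[0,1]$ and $\rho_j^{s+1}=\rho_j^s+w_j^s/k$.

Output the uniform mixture $\mathcal D$ of the $\mathcal D_s$, together with
$$\bar u=\frac1k\sum_s\bar u^s,\qquad h_{jz}=\frac1k\sum_s\min\{z,p_j^s\}.$$
Averaging Lemma 9(ii) over the phases gives $\bar u\ge0$ and (C).

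**Value.** In every phase, $\sum_j\rho_j^s\le\sum_j\rho_j^{k+1}=V$. By (3) and Lemma 8(b),
$$\bar u^s+\sum_{j,z}x_{jz}\min\{z,p_j^s\}\ \le\ \bar u^s+\langle p^s,X^s\rangle+2\eta V\ \le\ \sum_jw_j^s+\frac mk+2\eta V.$$
Averaging over $s$ gives (B).

**Loss.** Fix an item $j$ and its threshold $y=\theta_j$, and drop the subscript $j$ from $w,X,\rho,C,\Psi$. The quantity $\mathbb E_{\mathcal D_s}[\min\{a_j,y\}]$ is at most $w^s$. By Lemma 8(a) it is also at most $\min\{1,y\}(X^s+3/k)$. Hence
$$\mathbb E_{\mathcal D_s}[\min\{a_j,y\}]\le\min\{w^s,yX^s\}+3/k.\tag{5}$$
Let $\ell_s=\frac1k\sum_{i\le s}\min\{w^i,yX^i\}$, and note that $\ell_{s-1}\le\rho^s$. We claim that
$$\ell_s\le\Psi(sy/k)+1/k\qquad\text{for }s=0,\dots,k.\tag{6}$$
This is clear for $s=0$. For the inductive step there are two cases.

If $\ell_{s-1}\le\Psi(sy/k)$, then (6) follows from $w^s\le1$.

Otherwise $\rho^s\ge\ell_{s-1}>\Psi(sy/k)$. Monotonicity of $C$ and (4) then give $X^s\le\Psi'(sy/k)$. By concavity,
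$$\ell_s-\ell_{s-1}\le\frac yk\,\Psi'(sy/k)\le\Psi(sy/k)-\Psi\big((s-1)y/k\big),$$
and (6) follows from the inductive hypothesis.

Averaging (5) over the phases and using (6) with $s=k$ gives $\mathbb E_{\mathcal D}[\min\{a_j,y\}]\le\Psi(y)+4/k$. Summing over the items gives (A). ∎

### 5.4 The Learning Algorithm

Let $r=\sqrt{\ln m/T}$. Choose a power of two $\eta\in[r,2r]$, and set $\eta'=\eta/(1+2\eta)$ and $k=32m^2T$.

**Algorithm 1** (Rationed multiplicative weights). In each round $t$:

1. Apply Lemma 10 to $x^t$, obtaining $\mathcal D^t$, $\bar u$ and $h$.
2. Bid a clause drawn from $\mathcal D^t$, and observe $\theta^t$.
3. For all $j$ and $z$, set
$$x_{jz}^{t+1}=x_{jz}^t\cdot\frac{1+\eta'h_{jz}/z}{1+\eta\theta_j^t/z}.$$

**Proof of Theorem 7.** Fix a round $t$ and write $G_t=\mathbb E_{a\sim\mathcal D^t}[g(a,\theta^t)]$. We bound the change in each part of the potential.

For $\lambda,\mu\ge0$ we have $\frac{1+\lambda}{1+\mu}\le1+\lambda-\frac\mu{1+\mu}$. Therefore
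$$W(x^{t+1})-W(x^t)\le\eta'\sum_{j,z}x^t_{jz}h_{jz}-\eta\sum_j\Psi_j(\theta_j^t).$$
By (B), the first term is at most $\eta V+\eta\epsilon-\eta'\bar u$. By (A) and (1), $\sum_j\Psi_j(\theta^t_j)\ge V-G_t-\epsilon$. Thus
$$W(x^{t+1})-W(x^t)\le\eta G_t+2\eta\epsilon-\eta'\bar u.\tag{7}$$

Next, since $h_{jz}/z\in[0,1]$, concavity of the logarithm gives
$$z\ln(1+\eta'h_{jz}/z)\ge h_{jz}\ln(1+\eta')\ge\frac{\eta'}{1+\eta'}\,h_{jz}=\frac{\eta}{1+3\eta}\,h_{jz}.$$
Also $z\ln(1+\eta\theta_j^t/z)\le\eta\theta_j^t$. Hence
$$\sum_{j\in S}z_j\ln\frac{x^{t+1}_{jz_j}}{x^t_{jz_j}}\ \ge\ \frac\eta{1+3\eta}\sum_{j\in S}h_{jz_j}-\eta\,\theta^t(S).\tag{8}$$

Subtract (8) from (7), and use $\eta'\bar u\ge\frac{\eta}{1+3\eta}\bar u$ and (C). This yields
$$\Phi(x^{t+1})-\Phi(x^t)\le\eta\Big(G_t-\frac{\beta v(S)}{1+3\eta}+\theta^t(S)+2\epsilon\Big).$$
Sum over $t$ and apply Lemma 9(i). Writing $\nu=v(S)+1/m$, we get
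$$\frac1T\sum_tG_t\ \ge\ \beta v(S)-\hat\theta(S)-\nu\Big(3\eta+\frac{5r^2}\eta\Big)-2\epsilon.$$
For $\eta\in[r,2r]$ the expression in parentheses is at most $8.5r$. Moreover $2\epsilon=1/(4mT)\le\nu r/2$. The total error is therefore at most $9\nu r$, as claimed.

Each round makes $k^3$ calls to each oracle and uses only rational arithmetic. The prices $p^i$ in Lemma 8 are multiples of $1/k^2$, so each $h_{jz}$ has $O(\log(mT))$ bits. The bit lengths of the weights thus grow only additively from round to round. The running time is polynomial in $m$, $T$, and the bit lengths of the thresholds and oracle answers. ∎

## 6 No-Envy Learning from Own Outcomes

A bidder who sees only her own wins and prices knows $\min\{b_j^t,\theta_j^t\}$ for every $j$. By (1), these numbers are exactly her realized losses. We subtract them directly from the weights, and hold back a reserve so that the weights stay positive.

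Use the scales and initial weights of Section 5.2. Let $k=mT$, and let $\eta$ be a power of two in $[1/\sqrt{mT},\,2/\sqrt{mT}]$.

**Algorithm 2.** In each round $t$:

1. Let $c_{jz}=(x^t_{jz}-\eta/z)^+$. Apply Lemma 8 to $X_j=\sum_zc_{jz}$, obtaining a distribution, prices $p$, and $\bar u$. Let $\pi_j=\Pr[j\in A]$.
2. Draw $(A,a)$, bid $a$, and observe $L_j=\min\{a_j,\theta_j^t\}$ for each $j$.
3. Give each $j\in A$ at most one label, choosing label $z$ with probability $c_{jz}/\max\{\pi_j,X_j\}$. Let $I_{jz}$ indicate that $j$ belongs to $A$ and has label $z$.
4. For all $j$ and $z$, set
$$x_{jz}^{t+1}=\Big(x_{jz}^t-\frac{\eta I_{jz}L_j}z\Big)\Big(1+\frac{\eta\min\{z,p_j\}}z\Big).$$

**Proof of Theorem 4.** If $I_{jz}=1$, then $x^t_{jz}>\eta/z$. Since $L_j\le1$, the weights stay positive.

Condition on the past and on $\theta^t$, and let $G_t=\mathbb E[g(a,\theta^t)]$. We have $\mathbb E[I_{jz}]\le c_{jz}$. The probability that $j$ lies in $A$ and has no label is $(\pi_j-X_j)^+\le3/k$.

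Since $x^t_{jz}\le c_{jz}+\eta/z$, Lemma 8(b) gives
$$\sum_{j,z}x^t_{jz}\min\{z,p_j\}\le\langle p,X\rangle+\eta m|Z|\le\mathbb E[v(A)]-\bar u+\frac mk+\eta m|Z|.$$
Also $\mathbb E\sum_{j,z}I_{jz}L_j\ge\mathbb E\sum_jL_j-3m/k$. By the update rule and (1),
$$\mathbb E\big[W(x^{t+1})-W(x^t)\big]\le\eta\big(G_t-\bar u+\eta m|Z|+4m/k\big).$$

When $I_{jz}=1$, the inequality $\ln(1-y)\ge-y/(1-y)$ gives
$$z\ln\Big(1-\frac{\eta L_j}{zx^t_{jz}}\Big)\ge-\frac{\eta L_j}{x^t_{jz}-\eta L_j/z}\ge-\frac{\eta\theta_j^t}{c_{jz}}.$$
This event has probability at most $c_{jz}$. Bounding the second factor of the update by concavity, as before, we obtain
$$\mathbb E\Big[z\ln\frac{x^{t+1}_{jz}}{x^t_{jz}}\Big]\ge\frac\eta{1+\eta}\min\{z,p_j\}-\eta\theta_j^t.$$
Together with Lemma 9(ii), these bounds give
$$\mathbb E\big[\Phi(x^{t+1})-\Phi(x^t)\big]\le\eta\Big(G_t-\frac{\beta v(S)}{1+\eta}+\theta^t(S)+\eta m|Z|+\frac{4m}k\Big).$$
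Remove the conditioning, sum over $t$, and apply Lemma 9(i). The expected average utility falls short of $\beta v(S)-\mathbb E[\hat\theta(S)]$ by at most
$$\eta\,(1+m|Z|)+\frac4T+\frac{7.5\ln m}{\eta T}=O\big(\log m\,\sqrt{m/T}\big).$$

For the lower bound, take a unit-demand bidder with value $1$ for each item, and thresholds in $\{\frac12,1\}^m$. A bid that does not overbid exceeds $\frac12$ on at most one item $j$. It earns $\frac12$ if $\theta_j=\frac12$ and $0$ otherwise, and it reveals nothing about the other items. The singleton benchmarks $1-\hat\theta_j$ are the averages of these same rewards.

This is the $m$-armed bandit problem with binary rewards scaled by $\frac12$. By [ACFS02, Theorem 5.1], there is a distribution over binary reward sequences on which every bandit algorithm has expected total regret at least $\frac1{20}\min\{\sqrt{mT},T\}$. The claim follows. ∎

## 7 Welfare in Logarithmically Many Rounds

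We combine Theorem 7 with the usual smoothness argument [ST13, DS16].

**Proof of Corollary 5.** Suppose all bidders have $\beta$-demand oracles. Let $(S_1,\dots,S_n)$ be an optimal allocation, and let $r=\sqrt{\ln m/T}$. Write $U_i$ for bidder $i$'s expected average utility, $B_j$ for the expected average highest bid on item $j$, and $SW$ for the expected average welfare.

By (1), $U_i\ge0$ for every $i$. Apply Theorem 7 to the bidders with $S_i\neq\emptyset$. There are at most $m$ of them, and each has $v_i([m])\le\mathrm{OPT}$, so their error terms sum to at most $18r\cdot\mathrm{OPT}$. The $S_i$ are disjoint, and no threshold exceeds the highest bid on its item. Thus
$$\sum_iU_i+\sum_jB_j\ge(\beta-18r)\,\mathrm{OPT}.\tag{9}$$
The first sum is at most $SW$. So is the second, because nobody overbids. This proves both claims about SiSPAs.

For first price auctions, let $\lambda=1-1/e$. Each bidder runs Algorithm 1 for the valuation $\lambda v$, whose oracles are obtained by rescaling. When the algorithm draws the clause $\lambda a$, she bids $b_j=a_j(1-e^{-\xi})$, with $\xi$ uniform on $[0,1]$. This is the randomized bid of [ST13].

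Her utility is at least $\sum_j(a_j-b_j)\mathbf 1[b_j>\theta_j]$, and integrating over $\xi$ gives
$$\mathbb E_\xi\big[(a_j-b_j)\mathbf 1[b_j>\theta_j]\big]=(\lambda a_j-\theta_j)^+.$$
Her expected utility is therefore at least $g(\lambda a,\theta)$. So (9) holds with its right side multiplied by $\lambda$. In a first price auction its left side equals $SW$. ∎

## 8 Further Related Work

The closest work is [DS16]. The no-envy benchmark, the use of clauses as bids to meet it, and the idea of transferring offline hardness to the learner all come from there. Dudík et al. [DHL+17] obtain no-regret learning in SiSPAs from an oracle for optimal bidding, with regret polynomial in $m$. Section 3 shows that this offline problem is hard even to approximate when bids are unrestricted. Cai and Papadimitriou [CP14] prove hardness results for Bayesian SiSPAs. Reductions from independent set have also been used for unit-demand pricing problems, for example in [BFG+20].

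Several of our ingredients have precedents in online learning. Multiplicative updates on the coordinates of a combinatorial action appear in Component Hedge [KWK10]. Entropy weighted by scale is used in multi-scale online learning [BDHN17], and updates that are linear in the gain appear in the Prod algorithm [CMS07]. Shrinking capacities as a solution accumulates is reminiscent of measured continuous greedy [FNS11]. The factor $1-1/e$ for a submodular objective plus a linear one is known offline [SVW17, HFWK19] and online [HLS20], so the contribution of Theorem 3 is its rate.

The number of rounds needed for good welfare has also been studied for communication protocols. Dobzinski, Nisan and Oren [DNO14] obtain a polylogarithmic approximation in $O(\log m)$ rounds. Assadi [Ass17] shows that, for XOS bidders and polynomial communication, any polylogarithmic approximation needs $\Omega(\log m/\log\log m)$ rounds. For a fixed accuracy, the number of rounds in Corollary 5 is within an $O(\log\log m)$ factor of this bound.

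Dütting and Kesselheim [DK17] show that certain best-response dynamics reach a third of the optimal XOS welfare once every bidder has had a turn to update. Rubinstein and Singla [RS26] use online learning over geometric price grids to compute posted prices from $O(\log\log m)$ samples. Neither work concerns the guarantee of an individual bidder facing adversarial competition.

## A Omitted Proof from Section 2

**Proof of Lemma 6.** To find a clause for $A$, order its items and let $a_j$ be the marginal value of $j$ given its predecessors. Then $a(A)=v(A)$. Submodularity and monotonicity give $a(R)\le v(R\cap A)\le v(R)$.

For the demand oracle we use the distorted greedy algorithm of [HFWK19]. Let $c_i=(1-1/m)^{m-i}$ and $A_0=\emptyset$. For $i=0,\dots,m-1$, find an item $j$ maximizing
$$c_{i+1}\big(v(A_i\cup\{j\})-v(A_i)\big)-p_j.$$
If this quantity is positive, set $A_{i+1}=A_i\cup\{j\}$. Otherwise set $A_{i+1}=A_i$.

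Let $\gamma_i$ be the positive part of the maximum. For any bundle $R$, summing over $j\in R$ and using submodularity and monotonicity gives
$$m\gamma_i\ge c_{i+1}\big(v(R)-v(A_i)\big)-p(R).$$
Put $F_i=c_iv(A_i)-p(A_i)$. Since $c_{i+1}-c_i=c_{i+1}/m$,
$$F_{i+1}-F_i=\gamma_i+\frac{c_{i+1}}m\,v(A_i)\ge\frac{c_{i+1}v(R)-p(R)}m.$$
Summing over $i$ yields
$$v(A_m)-p(A_m)\ge\big(1-(1-1/m)^m\big)v(R)-p(R)\ge(1-1/e)\,v(R)-p(R).\qquad∎$$
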